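# Conference Key and GHZ Capacities of Three-Party Mixed Qubit Stabilizer States and of Random Stabilizer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the distillation of a conference key and of Greenberger-Horne-Zeilinger (GHZ) states from a mixed state whose purification is held by an eavesdropper. For three players we determine both capacities for every mixed stabilizer state of qubits. They coincide, and they are given by the ranks of five explicit matrices. A non-interactive protocol attains them with exact GHZ states, and an exponential strong converse holds for all interactive key protocols. For any number of players, we consider random stabilizer tensor networks on a fixed graph. With high probability, and up to an additive error independent of the bond dimension, both capacities equal one half of the Csiszár–Narayan formula evaluated with von Neumann entropies. The main tool is an aligned form of communication for omniscience that needs no privacy amplification. It also gives the wiretap secret key capacity of every three-terminal binary linear source. For general qubit stabilizer states of $m\geq4$ players we determine the capacities only within a factor $m-1$.

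## I. Introduction and preliminaries

A network that delivers noisy multipartite states is useful to the extent that its users can purify them. The two standard targets are a secret key known to all users and the GHZ state. One wants to know at what rate each can be produced, and whether the key comes more cheaply. We answer both questions for two large families of mixed states.

We first fix notation. The players are $[m]=\{1,\ldots,m\}$. Player $j$ holds the system $A_j$ of a state $\rho$, and the eavesdropper holds a purifying system $E$. We write $A_I=(A_j:j\in I)$, and $S$ and $H$ for the von Neumann and Shannon entropies. Logarithms are binary, and vector spaces are over $\mathbb F_2$ unless stated otherwise. A partition $\mathcal P$ of $[m]$ always has at least two blocks.

For a classical source, and an eavesdropper who only hears the discussion, Csiszár and Narayan [1] found the key capacity by communication for omniscience (CO). It is $H(X_{[m]})-R_{\rm CO}$, where $R_{\rm CO}$ is the least communication rate that lets every player learn all the data. By [2], this equals the classical case of

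$$
\mathrm{CN}(\rho)=\min_{\mathcal P}\frac{T_{\mathcal P}}{|\mathcal P|-1},\qquad T_{\mathcal P}=\sum_{I\in\mathcal P}S(A_I)-S(A_{[m]}). \tag{1}
$$

Omniscience protocols also distill GHZ states from pure states [3], [4]. Salek and Winter [5] carried them over to mixed states. Their lower bounds on the GHZ rate include a combing rate and, for rank-one local measurements with outcomes $X_j$, an omniscience rate:

$$
\max_i\min_{\emptyset\neq J\subseteq[m]\setminus i}\frac{S(A_{[m]\setminus J})-S(E)}{|J|},\qquad S(X_{[m]}|E)-R_{\rm CO}. \tag{2}
$$

They showed that their omniscience protocols can be suboptimal, and their GHZ rates can be smaller than their key rates. For general states a gap between the two tasks is unavoidable [6].

Exact capacities below the minimum cut are recent. Sun [7] solved networks of pure GHZ states. Ishihara, Roga and Takeoka [8] solved networks of bipartite states whose distillable entanglement equals their entanglement cost; see also [9]. Pure three-party stabilizer states are covered by [7], since they split into EPR pairs, GHZ states and local states [10]. Mixed stabilizer states do not split in this way. For products of distance-two code projectors, Alabi and Varshney [11] characterized when the capacities are positive and gave achievable rates.

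To state our results, let player $j$ hold $N_j$ qubits, and put $N=\sum_jN_j$. Hermitian Pauli operators $\sigma(w)=\bigotimes_j\sigma(w_j)$ are labelled by $w\in W=\bigoplus_jW_j$, where $W_j=\mathbb F_2^{2N_j}$ carries the symplectic form $\langle\cdot,\cdot\rangle$. A *stabilizer state* is the normalized projector onto a qubit stabilizer code:

$$
\rho=2^{-N}\sum_{v\in G}\epsilon(v)\sigma(v),\qquad \epsilon(v)=\pm1,
$$

with $G\subseteq W$ isotropic. On $G$ we have the local commutation forms

$$
\omega_j(v,w)=\langle v_j,w_j\rangle,\qquad \omega_1+\cdots+\omega_m=0.
$$

The form $\omega_\lambda=\sum_j\lambda_j\omega_j$ thus depends only on the class of $\lambda$ in $\mathcal C=\mathbb F_2^m/\langle(1,\ldots,1)\rangle$. The nonzero elements of $\mathcal C$ are the cuts of $[m]$. For a subspace $\Lambda\subseteq\mathcal C$ let

$$
R_\Lambda=\{v\in G:\ \omega_\lambda(v,G)=0\text{ for all }\lambda\in\Lambda\}.
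$$

The blocks of $\mathcal P$ span a subspace $\Lambda_{\mathcal P}$ of dimension $|\mathcal P|-1$, and we write $R_{\mathcal P}=R_{\Lambda_{\mathcal P}}$. This space contains $G_{\mathcal P}=\bigoplus_{I\in\mathcal P}(G\cap W_I)$. Since $S(A_I)=N_I-\dim(G\cap W_I)$, we have $T_{\mathcal P}=\dim G-\dim G_{\mathcal P}$.

Let $g_{\mathcal P}$ be the largest value of $\dim U+\dim V$ over subspaces $U,V\subseteq G$ with $\omega_\lambda(U,V)=0$ for all $\lambda\in\Lambda_{\mathcal P}$. Put

$$
\mu_{\mathcal P}=\tfrac12g_{\mathcal P}-\dim R_{\mathcal P},\qquad \bar\mu_{\mathcal P}=\tfrac12g_{\mathcal P}-\dim G_{\mathcal P}.
$$

For a bilinear form $\omega$ on $G$, over any field, rank-nullity gives

$$
\omega(U,V)=0\ \Longrightarrow\ \dim U+\dim V\leq2\dim G-\operatorname{rank}\omega. \tag{3}
$$

Equality holds when $U$ is the kernel and $V=G$. Hence $\mu_{\mathcal P}=\frac12\operatorname{rank}\omega_\lambda$ when $\mathcal P$ is a cut $\lambda$.

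The present work has two main results. For three players, Theorem 8 shows that the key and GHZ capacities of every stabilizer state equal $\min_{\mathcal P}\mu_{\mathcal P}/(|\mathcal P|-1)$, and evaluates this number by matrix ranks. For any number of players, Theorem 10 shows that both capacities of a random stabilizer tensor network [12] are $\frac12\mathrm{CN}(\rho)+O(1)$ with high probability. Both results come from one protocol, in which every player masks its data with the same linear code, chosen inside the stabilizer. The discussion then reveals everything except a variable about which the eavesdropper knows nothing.

## II. Conference key distillation

**Definition 1.** An $(n,\varepsilon)$-protocol with $k$ key bits acts on $\rho^{\otimes n}$ by finitely many rounds of local instruments and public messages. Each player $j$ then measures a string $K_j\in\{0,1\}^k$. With $F$ the transcript, the final state must satisfy

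$$
\frac12\Big\|\Omega^{K_1\ldots K_mFE^n}-2^{-k}\sum_a|a\ldots a\rangle\langle a\ldots a|\otimes\tau^{FE^n}\Big\|_1\leq\varepsilon
$$

for some state $\tau$. The capacity $K(\rho)$ is the supremum of the rates $k/n$ attainable with $\varepsilon\to0$ as $n\to\infty$. If the eavesdropper holds only $F$, we call it $C(\rho)$.

We write $D(\rho)$ for the rate at which GHZ states can be distilled, with fidelity tending to one, by local operations and classical communication. As in [5], the subscript "n.i." restricts to non-interactive protocols: each player broadcasts the outcome of one instrument, and then acts locally on the basis of all the messages. Measuring GHZ states gives a key, so

$$
D_{\rm n.i.}\leq D\leq K\leq C,\qquad D_{\rm n.i.}\leq K_{\rm n.i.}\leq K.
$$

**Theorem 2.** *For every stabilizer state $\rho$ and every partition $\mathcal P$, an $(n,\varepsilon)$-protocol with $k$ key bits satisfies*

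$$
1-\varepsilon\leq2^{-[(|\mathcal P|-1)k-n\mu_{\mathcal P}]/|\mathcal P|}.
$$

*If the eavesdropper holds only the transcript, the same is true with $\bar\mu_{\mathcal P}$. In particular,*

$$
K(\rho)\leq\min_{\mathcal P}\frac{\mu_{\mathcal P}}{|\mathcal P|-1},\qquad C(\rho)\leq\min_{\mathcal P}\frac{\bar\mu_{\mathcal P}}{|\mathcal P|-1}.
$$

The proof compares the protocol with a run on a product state, following Tyagi and Watanabe [13] and Sun [7]. It needs two lemmas. The first applies the Brascamp–Lieb inequality for finite groups [14] to the purification of $\rho$. We derive the case we need by a doubling argument in the style of [15].

**Lemma 3.** *Let $\rho$ be a stabilizer state on $N$ qubits, and let $g=g_{\mathcal P}$ for the partition into single players. For all $M_j\geq0$,*

$$
\operatorname{Tr}\rho\,(M_1\otimes\cdots\otimes M_m)\leq2^{g/2-N}\prod_j\operatorname{Tr}M_j.
$$

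*Proof.* It suffices to take $M_j=|a_j\rangle\langle a_j|$ with unit vectors $a_j$. Purify $\rho$ to a stabilizer state $\psi$ by adding $N_0=N-\dim G$ qubits, labelled $j=0$. Its stabilizer space $L\subseteq W_0\oplus W$ satisfies $L^\perp=L$ and $L\cap W=G$. For a suitable unit vector $a_0$, the left-hand side equals

$$
|\langle a_0a_1\ldots a_m|\psi\rangle|^2\leq2^{-N-N_0}\Sigma,\qquad\Sigma=\sum_{l\in L}\prod_{j=0}^mf_j(l_j).
$$

Here $f_j(w)=|\langle a_j|\sigma(w)|a_j\rangle|$, so that $\sum_wf_j(w)^2=2^{N_j}$.

Draw $l\in L$ with probability $\prod_jf_j(l_j)/\Sigma$. Then $\log\Sigma=H(l)+\sum_j\mathbb E\log f_j(l_j)$, and Jensen's inequality gives $2\,\mathbb E\log f_j(l_j)\leq N_j-H(l_j)$. Therefore

$$
2^{-N-N_0}\Sigma\leq2^{\beta+\frac12\dim G-N}, \tag{4}
$$

where $\beta$ is the maximum of $\Phi(l)=H(l)-\frac12\sum_{j=0}^mH(l_j)$ over all distributions on $L$.

This maximum is attained by the uniform distribution on a subspace. Indeed, let $l,l'$ be independent copies of a maximizer, and put $u=l+l'$. We have

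$$
2H(l)=H(u)+H(l|u),\qquad 2H(l_j)\geq H(u_j)+H(l_j|u).
$$

Hence $2\beta\leq\Phi(u)+\beta$, and $u$ is again a maximizer. Its support contains $0$, so under repeated doubling it converges to the uniform distribution on a subspace $L'$. By continuity, this distribution is a maximizer.

Let $B_j$ be the projection of $L'$ to $W_j$, and let $B=\bigoplus_{j=0}^mB_j$. Then $\dim(L\cap B)\geq\dim L'=\beta+\frac12\dim B$. Moreover, $L\cap B^\perp=(L+B)^\perp$ has dimension $N+N_0-\dim B+\dim(L\cap B)$. Thus

$$
\dim(L\cap B)+\dim(L\cap B^\perp)\geq N+N_0+2\beta.
$$

Project these two spaces to $W_0$. The images lie in $B_0$ and $B_0^\perp$, whose dimensions add up to $2N_0$. The kernels are $U=G\cap B$ and $V=G\cap B^\perp$, and they are orthogonal for every $\omega_j$. So $g\geq\dim U+\dim V\geq\dim G+2\beta$, and (4) gives the claim. ∎

**Lemma 4.** *Suppose that the eavesdropper can obtain a classical variable $z$ with the following property. Given $z$, the players' state $\rho_z$ and some product state $\tau_z$ satisfy $\operatorname{Tr}\rho_zM\leq2^\mu\operatorname{Tr}\tau_zM$ for all $M=\bigotimes_jM_j$ with $M_j\geq0$. Then every $(1,\varepsilon)$-protocol with $k$ key bits has*

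$$
1-\varepsilon\leq2^{-[(m-1)k-\mu]/m}.
$$

*Proof.* The effect for a transcript $f$ and keys $a_1,\ldots,a_m$ has the form $\bigotimes_jM_j^{f,a_j}$. If the protocol is run on $\tau_z$, the keys are therefore independent given $(z,f)$. Call the resulting distribution $Q$. The true distribution obeys

$$
P(z,f,a_1,\ldots,a_m)\leq2^\mu Q(z,f)\prod_jQ_j(a_j|z,f).
$$

It is also within variation distance $\varepsilon$ of a distribution $2^{-k}Q'(z,f)$ supported on equal keys. Using $\min(x,y)\leq x^{1/m}y^{1-1/m}$, we get

$$
\begin{aligned}
1-\varepsilon&\leq\sum_{z,f,a}\min\{P(z,f,a,\ldots,a),\,2^{-k}Q'(z,f)\}\\
&\leq2^{\frac{\mu-(m-1)k}{m}}\sum_{z,f}Q(z,f)^{\frac1m}Q'(z,f)^{1-\frac1m}\sum_a\prod_jQ_j(a|z,f)^{\frac1m}.
\end{aligned}
$$

By Hölder's inequality the inner sum is at most one, and then so is the outer sum. ∎

*Proof of Theorem 2.* Merging the players in each block, we may assume that $\mathcal P$ consists of single players.

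The number $g$ is subadditive under tensor products. To see this, let $U,V\subseteq G'\oplus G''$ be orthogonal for all $\omega_j$. Then $U\cap G'$ is orthogonal to the projection of $V$ to $G'$, and $V\cap G''$ is orthogonal to the projection of $U$ to $G''$. These four dimensions add up to $\dim U+\dim V$. Since $\dim R_{\mathcal P}$ and $\dim G_{\mathcal P}$ are additive, it is enough to treat $n=1$.

Let $R$ be $R_{\mathcal P}$ or $G_{\mathcal P}$, and let $\widehat R$ be the direct sum of its projections to the $W_j$. The Pauli operators labelled by $\widehat R$ commute with each other and with $\rho$. Their joint eigenprojectors $\Pi_z$ are products over the players, and $\rho=\sum_z\Pi_z\rho\Pi_z$. The holder of a purification can therefore learn $z$. If $R=G_{\mathcal P}$, then $\widehat R\subseteq G$ and $z$ is constant, so no purification is needed.

Identify the range of each factor of $\Pi_z$ with a register of qubits by a local Clifford unitary. The conditional state $\rho_z$ becomes a stabilizer state with space $G/(G\cap\widehat R)$ and the induced forms $\omega_j$. Orthogonal pairs in this quotient lift to $G$, and $R\subseteq G\cap\widehat R$. So its value of $g$ is at most $g_{\mathcal P}-2\dim R$. Lemma 3 now supplies the hypothesis of Lemma 4, with $\tau_z=\Pi_z/\operatorname{Tr}\Pi_z$ and $\mu=\frac12g_{\mathcal P}-\dim R$. ∎

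## III. GHZ distillation from mixed stabilizer states

### A. Aligned omniscience

After rank-one measurements the eavesdropper's conditional states are pure. The second rate in (2) is then $H(X_{[m]})-R_{\rm CO}-S(E)$, which is at most $C(\rho)-S(E)$. The following protocol avoids the loss of $S(E)$. For $V\subseteq G$, write $\dim_\Lambda V$ for the dimension of the image of $V$ in $G/R_\Lambda$.

**Theorem 5.** *Let $\rho$ be a stabilizer state, and let $U\subseteq V\subseteq G$ satisfy $\omega_j(U,V)=0$ for all $j$. Put*

$$
\theta=\min_{0\neq\Lambda\subseteq\mathcal C}\frac{\dim_\Lambda U+\dim_\Lambda V}{\dim\Lambda}.
$$

*Whenever $k=\lfloor n\theta\rfloor-m$ is positive, a non-interactive protocol turns $2n$ copies of $\rho$ into $k$ exact GHZ states with certainty. Hence $D_{\rm n.i.}(\rho)\geq\theta/2$.*

The idea of using one linear code at several terminals is due to Körner and Marton [16]. Rate conditions indexed by subspaces occur in hashing protocols for CSS states [17] and in compute-and-forward [18]. Discussion aligned with a wiretapper's data is used for classical tree sources in [19]. The closest quantum precedent is the deterministic extraction of a single GHZ state in [11, Thm. 3]. The code that we need is supplied by the next lemma.

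**Lemma 6.** *Let $\beta_1,\ldots,\beta_m:\mathcal H\to\mathcal Y$ be linear maps with sum zero. Put $\beta_\lambda=\sum_j\lambda_j\beta_j$ and $d(\Lambda)=\dim\sum_{\lambda\in\Lambda}\beta_\lambda\mathcal H$. Suppose that $d(\Lambda)\geq\theta\dim\Lambda$ for all $\Lambda\subseteq\mathcal C$, and let $k\leq n\theta-m$. Then there is a linear map $\gamma:\mathbb F_2^k\to\mathcal H^n$ such that, with each $\beta_j$ acting copy by copy,*

$$
\sum_j\beta_j\gamma(t_j)=0\quad\Longrightarrow\quad t_1=\cdots=t_m. \tag{5}
$$

*Proof.* Choose $\gamma$ uniformly at random. The sum in (5) depends only on the class of $(t_1,\ldots,t_m)$ in $\mathcal C\otimes\mathbb F_2^k$, and this class is nonzero unless all $t_j$ agree.

Write a class of rank $q\geq1$ as $\sum_{a=1}^q\lambda^a\otimes u_a$. The $\lambda^a$ form a basis of some $\Lambda$, and the $u_a$ are linearly independent. The vectors $\gamma(u_a)$ are then independent and uniform. So $\sum_a\beta_{\lambda^a}\gamma(u_a)$ vanishes with probability $2^{-nd(\Lambda)}\leq2^{-nq\theta}$.

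There are at most $2^{q(m-1+k)}$ classes of rank $q$. Thus (5) fails with probability at most $\sum_{q=1}^{m-1}2^{-q}<1$. ∎

*Proof of Theorem 5.* Two copies of $\rho$ have the stabilizer space $\mathcal H=G\oplus G$. Consider its subspace

$$
\widetilde V=\{(v+u,v):u\in U,\ v\in V\}.
$$

Every $\omega_j$ vanishes on $\widetilde V\times\widetilde V$, because $\omega_j(v+u,v'+u')+\omega_j(v,v')=0$. For $U=0$ and $V=G$, this is the observation behind Bell sampling [20].

Define $\beta_j:\mathcal H\to\widetilde V^*$ by $\beta_jh=\omega_j(h,\cdot)$. The annihilator of $\sum_{\lambda\in\Lambda}\beta_\lambda\mathcal H$ is $\widetilde V\cap(R_\Lambda\oplus R_\Lambda)$. So $d(\Lambda)$ is the dimension of the image of $\widetilde V$ in $(G/R_\Lambda)^2$, which is $\dim_\Lambda U+\dim_\Lambda V$. Take $\gamma$ from Lemma 6. Player $j$ now does the following.

1. Prepare $k$ fresh qubits in the state $2^{-k/2}\sum_{t_j}|t_j\rangle$.
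2. Controlled on $t_j$, apply $\sigma(\gamma(t_j)_j)$ to $A_j^{2n}$.
3. Measure $A_j^{2n}$ in a joint eigenbasis of the commuting operators $\sigma(w_j)$, $w\in\widetilde V^n$, and broadcast the outcome $y_j$.

Let $\Psi$ purify $\rho^{\otimes2n}$. Given $y=(y_1,\ldots,y_m)$, the fresh qubits and the eavesdropper are in the unnormalized state

$$
\sum_{\mathbf t}|t_1\ldots t_m\rangle\otimes|e_{\mathbf t}\rangle,\qquad|e_{\mathbf t}\rangle=\langle y|P_{\mathbf t}|\Psi\rangle,\qquad P_{\mathbf t}=\bigotimes_j\sigma(\gamma(t_j)_j).
$$

We first find the support of this sum. For $w\in\widetilde V^n$, both $\Psi$ and $|y\rangle$ are eigenvectors of $\sigma(w)$. Commuting $\sigma(w)$ through $P_{\mathbf t}$ produces the sign $(-1)^{\sum_j\omega_j(\gamma(t_j),w)}$. If $e_{\mathbf t}\neq0$, this sign must be the product of the two eigenvalues, so it does not depend on $\mathbf t$. By (5), any two tuples with $e_{\mathbf t}\neq0$ differ by a common shift. The players can thus compute from $y$ a tuple $\mathbf a$ such that only the tuples $\mathbf a+t=(a_1+t,\ldots,a_m+t)$ occur.

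Next, $P_{\mathbf a+t}$ equals $P_{\mathbf a}\,\sigma(\gamma(t))$ up to a known phase. Since $\gamma(t)$ lies in the stabilizer space, $\sigma(\gamma(t))\Psi=\pm\Psi$ with a known sign. Therefore $e_{\mathbf a+t}=\zeta(t)e_{\mathbf a}$ with a known phase $\zeta(t)$, and the state is

$$
\Big(\sum_{t\in\mathbb F_2^k}\zeta(t)\,|a_1+t\rangle\cdots|a_m+t\rangle\Big)\otimes|e_{\mathbf a}\rangle.
$$

Each player removes its shift $a_j$, and player 1 removes $\zeta$. This leaves exactly $k$ GHZ states. ∎

The choice $U=0$, $V=G$ is always allowed, and it gives

$$
D_{\rm n.i.}(\rho)\geq\min_{0\neq\Lambda\subseteq\mathcal C}\frac{\dim(G/R_\Lambda)}{2\dim\Lambda}. \tag{6}
$$

Here $\dim(G/R_\Lambda)\geq\operatorname{rank}\omega_\lambda$ for each $\lambda\in\Lambda$, and $\dim\Lambda\leq m-1$. Together with Theorem 2 for cuts, this proves the following.

**Corollary 7.** *For every stabilizer state, with $c=\min_{0\neq\lambda\in\mathcal C}\frac12\operatorname{rank}\omega_\lambda$,*

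$$
\frac c{m-1}\leq D_{\rm n.i.}(\rho)\leq K(\rho)\leq c.
$$

*In particular, a stabilizer state yields a conference key if and only if it yields GHZ states.*

As an example, give five players the maximally mixed state of the five-qubit code. Here $\dim G=4$, and every nontrivial stabilizer has weight four. So $G$ projects bijectively onto the Pauli labels of any two players. Thus $\omega_\lambda$ has rank 4 on the cuts $2|3$ and rank 2 on the cuts $1|4$. Every $\Lambda$ of dimension at least two contains a cut $2|3$, so (6) gives $\frac12$. By (3), $\bar\mu_{\mathcal P}\leq2$ for the finest partition. Hence $D_{\rm n.i.}=K=C=\frac12$, although neither rate in (2) is positive.

### B. The capacity for three players

Fix a basis of $G$ and regard the $\omega_j$ as matrices. Let

$$
r_j=\operatorname{rank}\omega_j,\qquad s=\operatorname{rank}\,[\,\omega_1\ \ \omega_2\,],\qquad r=\operatorname{rank}(\omega_1+x\omega_2),
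$$

where the last rank is taken over the field $\mathbb F_2(x)$ of rational functions.

**Theorem 8.** *For every three-party stabilizer state $\rho$ of qubits, pure or mixed,*

$$
D_{\rm n.i.}(\rho)=D(\rho)=K_{\rm n.i.}(\rho)=K(\rho)=\Theta,
$$

*where*

$$
\Theta=\min\Big\{\frac{r_1}2,\ \frac{r_2}2,\ \frac{r_3}2,\ \frac s2-\frac r4\Big\}. \tag{7}
$$

*More precisely, $2n$ copies yield at least $\lfloor2n\Theta\rfloor-3$ exact GHZ states non-interactively, while no $(2n,\varepsilon)$-protocol yields more than $2n\Theta+2\log\frac1{1-\varepsilon}$ key bits.*

*Proof.* For $m=3$, the nonzero subspaces of $\mathcal C$ are the three lines spanned by cuts, and $\mathcal C$ itself. These are precisely the spaces $\Lambda_{\mathcal P}$. We construct one pair $U\subseteq V$ that is optimal for all four at once.

View the $\omega_j$ as maps $G\to G^*$. For $U\subseteq G$, let $U^\circ$ be the space of vectors orthogonal to $U$ for all three forms, and put

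$$
\phi(U)=\dim U+\dim U^\circ=\dim G+\dim U-\dim(\omega_1U+\omega_2U).
$$

The maximum of $\phi$ is the number $g$ of the finest partition.

We have $(U+U')^\circ=U^\circ\cap U'^\circ$ and $(U\cap U')^\circ\supseteq U^\circ+U'^\circ$. Hence

$$
\phi(U+U')+\phi(U\cap U')\geq\phi(U)+\phi(U'),
$$

and the maximizers are closed under intersection. Let $U$ be the smallest maximizer, and let $V=U^\circ$. Since $V^\circ\supseteq U$, the space $V$ is a maximizer too. So $U\subseteq V$, as Theorem 5 requires.

Every maximizer contains $R_{\mathcal C}$, because adding $R_{\mathcal C}$ to a space does not change its orthogonal. Therefore

$$
\dim_{\mathcal C}U+\dim_{\mathcal C}V=g-2\dim R_{\mathcal C}. \tag{8}
$$

Now fix a player $j$ and another player $i$. The third form is $\omega_i+\omega_j$, so $\phi$ can be computed from $\omega_i$ and $\omega_j$. Let $U'=\{u\in U:\omega_iu\in\omega_jU\}$. Then

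$$
\dim U-\dim U'=\dim(\omega_iU+\omega_jU)-\dim\omega_jU,
$$

and $\omega_iU'+\omega_jU'\subseteq\omega_jU$. It follows that $\phi(U')\geq\phi(U)$. By minimality $U'=U$, that is, $\omega_iU\subseteq\omega_jU$.

So $V$ is already the orthogonal of $U$ for the single form $\omega_j$. The images of $U$ and $V$ in $G/\ker\omega_j$ are thus orthogonal complements for a nondegenerate form. For the line $\Lambda$ spanned by the cut around $j$, this means

$$
\dim_\Lambda U+\dim_\Lambda V=r_j. \tag{9}
$$

By (8) and (9), Theorem 5 achieves the rate $\min_{\mathcal P}\mu_{\mathcal P}/(|\mathcal P|-1)$, which is the bound of Theorem 2. The statements about $2n$ copies follow from the same two theorems.

It remains to identify this rate with (7). Since $s=\dim G-\dim R_{\mathcal C}$, we must show that $g=2\dim G-r$. The inequality "$\leq$" is (3) over $\mathbb F_2(x)$.

The reverse inequality is a standard fact about matrix pencils, with the following short proof. Let $U_*$ be the span of the coefficients of all polynomial vectors $\sum_{a=0}^dv_ax^a$ in the kernel of $\omega_1+x\omega_2$. Their coefficients satisfy

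$$
\omega_1v_0=0,\qquad\omega_1v_{a+1}=\omega_2v_a,\qquad\omega_2v_d=0,
$$

so $\omega_1U_*=\omega_2U_*$. On $U_*\otimes\mathbb F_2(x)$ the pencil has a kernel of dimension $\dim G-r$. Its rank there is at least $\dim\omega_1U_*$, as we see by setting $x=0$. Hence $\dim U_*-\dim\omega_1U_*\geq\dim G-r$, which says that $\phi(U_*)\geq2\dim G-r$. ∎

For the triangle of EPR pairs we have $r_j=4$ and $s=r=6$, and we recover the value $\frac32$ of [7], [8]. For a mixed example, let $\xi$ generate $\mathbb F_4^\times$ and consider

$$
|\psi\rangle=\frac14\sum_{t,z\in\mathbb F_4}|t+z\rangle^{A_1}|t+\xi z\rangle^{A_2}|t+\xi^2z\rangle^{A_3}|z\rangle^E.
$$

Any two players are in the maximally mixed state, so local unitaries cannot split off an EPR pair or a GHZ state. The four-dimensional space $G$ projects bijectively onto each $W_j$, whence $r_j=s=r=4$ and $\Theta=1$. Theorem 2 also gives $C=1$. Each cut bound is 2, and neither rate in (2) is positive.

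Theorem 8 extends to heralded loss, with any correlations between the lost qubits.

**Corollary 9.** *Let $\rho=\sum_yp(y)\rho_y\otimes|y_1y_2y_3\rangle\langle y_1y_2y_3|$ be a finite mixture of three-party stabilizer states, where player $j$ holds the flag $y_j$. Then $D(\rho)=K(\rho)$, and their value is (7) with each rank replaced by its average over $y$.*

*Proof.* The five ranks are additive under tensor products. The players announce their flags and apply Theorem 8 to a tensor product of the $\rho_y$ in proportions approximating $p$. For the converse, the eavesdropper can learn the flags, so we include them in the variable $z$ of Lemma 4. Atypical flag sequences contribute at most their vanishing probability to the first sum in its proof. For typical ones, $\mu_{\mathcal P}$ is $n$ times its average, up to $o(n)$. ∎

### C. Random stabilizer tensor networks

Take a finite loopless multigraph with terminals $0,1,\ldots,m$ and $\nu$ inner vertices. Terminal 0 is the eavesdropper, and we write $A_0=E$. Each edge carries $b$ EPR pairs. Each inner vertex applies an independent, uniformly random Clifford unitary to its qubits and measures them all. The unitaries and the outcomes are public, and the unitaries are drawn once and kept for all copies.

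The terminals are left with a pure stabilizer state, in which the outcomes affect only the signs. This is a random stabilizer tensor network [12], and $\rho$ denotes its marginal on the players. For a set $I$ of terminals, let $c(I)$ be the least number of edges separating $I$ from the other terminals, and put

$$
\kappa=\min_{\mathcal P}\frac{\sum_{I\in\mathcal P}c(I)-c(\{0\})}{2(|\mathcal P|-1)}.
$$

**Theorem 10.** *Let $u>0$ and $\Delta=m(6\nu+1)+u$. For every $b$, the following holds with probability at least $1-2^{-mu}$. Each of the capacities $D_{\rm n.i.}$, $D$, $K_{\rm n.i.}$, $K$ and $C$ of $\rho$ lies within $\Delta/2$ of $\frac12\mathrm{CN}(\rho)$, and within $\Delta$ of $b\kappa$.*

In particular, giving the eavesdropper the purification lowers the rate by at most $\Delta$, however large $S(E)$ is.

The proof has a deterministic part and a probabilistic part. Let $\mathbb F=\mathbb F_{2^m}$. A non-constant $\lambda\in\mathbb F^m$ defines a form $\omega_\lambda=\sum_j\lambda_j\omega_j$ on $G\otimes\mathbb F$, and a partition $\mathcal P(\lambda)$ into its level sets. The space $G_{\mathcal P(\lambda)}$ lies in the kernel of $\omega_\lambda$, so

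$$
\delta_\lambda=T_{\mathcal P(\lambda)}-\operatorname{rank}\omega_\lambda\geq0.
$$

**Lemma 11.** *For every stabilizer state, with $\delta=\max_\lambda\delta_\lambda$,*

$$
\tfrac12\big(\mathrm{CN}(\rho)-\delta\big)\leq D_{\rm n.i.}(\rho)\leq C(\rho)\leq\tfrac12\big(\mathrm{CN}(\rho)+\delta\big).
$$

*Proof.* Let $\lambda^1,\ldots,\lambda^q\in\mathbb F_2^m$ represent a basis of a nonzero $\Lambda\subseteq\mathcal C$. Choose $\xi_1,\ldots,\xi_q\in\mathbb F$ independent over $\mathbb F_2$, and set $\lambda=\sum_a\xi_a\lambda^a$ and $\mathcal P=\mathcal P(\lambda)$. Each $\lambda^a$ is constant on the blocks of $\mathcal P$, so $q\leq|\mathcal P|-1$. Also $R_\Lambda$ lies in the kernel of $\omega_\lambda$, so $\dim(G/R_\Lambda)\geq T_{\mathcal P}-\delta$. Now (6) gives the lower bound.

Conversely, every $\mathcal P$ is $\mathcal P(\lambda)$ for some $\lambda$. By (3), $g_{\mathcal P}\leq2\dim G-T_{\mathcal P}+\delta$. Hence $\bar\mu_{\mathcal P}\leq\frac12(T_{\mathcal P}+\delta)$, and Theorem 2 gives the upper bound. ∎

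For the network, let $\mathcal P^+$ be $\mathcal P(\lambda)$ with the block $\{0\}$ added, and put

$$
\Delta_\lambda=\delta_\lambda+\sum_{I\in\mathcal P^+}\big(b\,c(I)-S(A_I)\big).
$$

All terms are nonnegative, because a cut bounds the Schmidt rank. We estimate $\Delta_\lambda$ by a first moment. As in [12], this leads to a spin model on the graph, whose energy we bound by the ball-growing argument familiar from multiflow theory.

**Lemma 12.** *For every non-constant $\lambda\in\mathbb F^m$, we have $\mathbb E\,2^{m\Delta_\lambda}\leq2^{6m^2\nu}$.*

*Proof.* Let $L$ be the stabilizer space of the terminals' pure state, and let $N_+=\sum_{j=0}^mN_j$. Consider

$$
\mathcal N=\{(x,y)\in(L\otimes\mathbb F)^2:\ x_0=0,\ \ y_j=\lambda_jx_j\text{ for }j\in[m]\}.
$$

The projection of $L$ to the players is $G^\perp$. So a vector $x\in G\otimes\mathbb F$ extends to a pair in $\mathcal N$ exactly when it lies in the kernel of $\omega_\lambda$. The extension is unique up to $(L\cap W_0)\otimes\mathbb F$, which has dimension $N_0-S(E)$. The kernel has dimension $\dim G_{\mathcal P(\lambda)}+\delta_\lambda$. Adding these,

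$$
\dim_{\mathbb F}\mathcal N=N_+-b\sum_{I\in\mathcal P^+}c(I)+\Delta_\lambda. \tag{10}
$$

The space $L$ has the following description. Assign a Pauli label $w_e\in\mathbb F_2^{2b}$ to each edge, and let $w_v\in W_v$ be the tuple of labels at the vertex $v$. An inner vertex measures a uniformly random maximal isotropic subspace $L_v\subseteq W_v$. Then $L$ consists of the tuples $(w_0,\ldots,w_m)$ that come from assignments with $w_v\in L_v$ at every inner vertex.

Regard $\mathbb F^2$ as an $\mathbb F_2$-space of dimension $2m$. Give the terminals the $m$-dimensional subspaces

$$
\ell_0=\{(0,a):a\in\mathbb F\},\qquad\ell_j=\{(a,\lambda_ja):a\in\mathbb F\}.
$$

Every element of $\mathcal N$ comes from an assignment $w_e\in\mathbb F_2^{2b}\otimes\mathbb F^2$ with $w_j\in W_j\otimes\ell_j$ at the terminals and $w_v\in L_v\otimes\mathbb F^2$ at the inner vertices. We bound the expected number of such assignments.

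For an inner vertex, let $\ell_v\subseteq\mathbb F^2$ be the smallest $\mathbb F_2$-subspace with $w_v\in W_v\otimes\ell_v$, and let $d=\dim\ell_v\leq2m$. The condition at $v$ asks $L_v$ to contain $d$ given independent vectors. There are $\prod_{i=1}^{N_v}(2^i+1)$ choices of $L_v$, where $N_v=b\deg v$. So the condition has probability zero or

$$
\prod_{i=0}^{d-1}(2^{N_v-i}+1)^{-1}\leq2^{2m^2-N_vd}.
$$

For given spaces $(\ell_v)$, an edge $vv'$ has at most $2^{2b\dim(\ell_v\cap\ell_{v'})}$ possible labels. The expected number of admissible assignments with these spaces is therefore at most

$$
2^{2m^2\nu}\;2^{\,mN_+-b\sum_{vv'}\operatorname{dist}(\ell_v,\ell_{v'})}, \tag{11}
$$

where the sum runs over the edges and $\operatorname{dist}(\ell,\ell')=\dim\ell+\dim\ell'-2\dim(\ell\cap\ell')$ is the usual metric on subspaces.

The terminals in a block $I\in\mathcal P^+$ share one space $\ell_I$, and the spaces of different blocks are at distance $2m$. For $0\leq i<m$, the ball $\{v:\operatorname{dist}(\ell_v,\ell_I)\leq i\}$ contains $I$ and no other terminal. So at least $c(I)$ edges leave it.

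A vertex $v$ lies in $\max\{0,m-\operatorname{dist}(\ell_v,\ell_I)\}$ of the balls around $I$, and this number is positive for at most one $I$. We claim that an edge $vv'$ leaves at most $\operatorname{dist}(\ell_v,\ell_{v'})$ balls in total. If only one block is involved, this is the triangle inequality. If $v$ lies in balls around $I$ and $v'$ in balls around $J\neq I$, the count is

$$
2m-\operatorname{dist}(\ell_v,\ell_I)-\operatorname{dist}(\ell_{v'},\ell_J)\leq\operatorname{dist}(\ell_v,\ell_{v'}).
$$

Hence the sum in (11) is at least $m\sum_{I\in\mathcal P^+}c(I)$.

There are at most $2^{4m^2\nu}$ choices of the spaces $(\ell_v)$, so

$$
\mathbb E|\mathcal N|\leq2^{6m^2\nu}\,2^{m(N_+-b\sum_Ic(I))}.
$$

Since $|\mathcal N|=2^{m\dim_{\mathbb F}\mathcal N}$, the claim follows from (10). ∎

*Proof of Theorem 10.* There are fewer than $2^{m^2}$ vectors $\lambda$. By Lemma 12 and Markov's inequality, with probability at least $1-2^{-mu}$ all of them satisfy $\Delta_\lambda\leq\Delta$. In that event $\delta\leq\Delta$, and Lemma 11 gives the first claim. In the same event, each $T_{\mathcal P}$ is within $\Delta$ of $b\big(\sum_{I\in\mathcal P}c(I)-c(\{0\})\big)$. So $\frac12\mathrm{CN}(\rho)$ is within $\Delta/2$ of $b\kappa$, which gives the second claim. ∎

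The simplest case is one inner vertex, joined by one edge to each player and by $e<m$ edges to the eavesdropper. This gives a uniformly random stabilizer state of the terminals, with

$$
\kappa=\frac{m-e}{2(m-1)}.
$$

Thus GHZ states can be distilled at a rate proportional to $b$ even when the eavesdropper holds $m-1$ times as many qubits as each player. The rates in (2) are at most $O(1)$ as soon as $e\geq1$.

### D. Classical linear sources with a wiretapper

Let $(X_1,X_2,X_3,Z)$ be uniform on a binary linear space, with $Z$ held by the eavesdropper. Let $\mathcal X$ be the range of $X=(X_1,X_2,X_3)$, and let $\mathcal H\subseteq\mathcal X$ be its range given $Z=0$. Write $\mathcal H_{\mathcal P}$ for the direct sum of the projections of $\mathcal H$ to the blocks of $\mathcal P$. The players may use private randomness.

**Theorem 13.** *The wiretap secret key capacity of a three-terminal binary linear source is*

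$$
\min_{\mathcal P}\frac{d_{\mathcal P}}{|\mathcal P|-1},\qquad d_{\mathcal P}=\dim(\mathcal X+\mathcal H_{\mathcal P})-\dim\mathcal X.
$$

*It is achieved, with perfect secrecy, by a non-interactive discussion after which every player knows all of $X^n$.*

*Proof.* Apply Lemma 6 to the maps $\beta_jh=h_j+\mathcal X$, for which $d(\Lambda_{\mathcal P})=d_{\mathcal P}$. Player $j$ draws $t_j$ uniformly and announces $Y_j=X_j^n+\gamma(t_j)_j$. By (5), $Y$ modulo $\mathcal X^n$ determines all the differences $t_i+t_j$. So every player learns all the $t_j$, and hence $X^n$. Adding $t$ to every $t_j$ and $\gamma(t)$ to $X^n$ preserves the distribution and leaves $(Y,Z^n)$ unchanged. Thus $t_1$ is a perfectly secret key.

For the converse, $Z$ determines the coset of $X$ modulo $\mathcal X\cap\mathcal H_{\mathcal P}$. Given this coset, the distribution of $X$ is at most $2^{d_{\mathcal P}}$ times the uniform distribution on a coset of $\mathcal H_{\mathcal P}$. The latter is a product over the blocks, so Lemma 4 applies. ∎

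Vippathalla, Chan, Kashyap and Zhou [19] conjectured that the wiretap capacity of every finite linear source can be reached through omniscience. They proved this for two terminals and for tree sources. Theorem 13 confirms it for three terminals in characteristic two.

## IV. Discussion

In the omniscience rates of [5], the players pay separately for the public discussion and for the eavesdropper's side information. For stabilizer states the discussion can be arranged so that the side information is already accounted for. The remaining variable then moves only along the stabilizer, which leaves the eavesdropper's state unchanged. For three players this removes the gap between key and GHZ distillation, and it makes interaction unnecessary. For random networks the same holds up to a constant, and the classical formula (1) survives with a factor of one half.

We have not determined the capacities of all stabilizer states with four or more players. Two features of the proof of Theorem 8 are lost there. The space $\mathcal C$ has subspaces that do not come from partitions, such as the span of two crossing cuts. In addition, we no longer know that one pair $(U,V)$ is optimal for all partitions. It is open whether the additional subspaces limit every protocol.

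The restriction to qubits also matters. Over $\mathbb F_p$ with $p$ odd, $\mathcal C$ contains lines that are not cuts, even for three players. For the qutrit code stabilized by $XXX$ and $ZZZ$ we have $\omega_1=\omega_2$, so the analogue of (6) is zero. That state is nevertheless distillable by non-stabilizer filters [11], and we do not know its capacity.
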